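# Computational complexity of dichotomous search with query and travel costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A searcher must find which of $n$ equally likely unit cells of a line contains an object. Starting at one end, he pays $c_T$ per unit of distance and $c_Q$ for each query, which reveals on which side of him the object lies. We ask how hard it is to find an exactly optimal first query when the integers $n$, $c_Q$ and $c_T$ are given in binary. Let $\theta=c_T/c_Q$. The problem is solvable in polynomial time when $n\le 9\theta^3$. For every $\varepsilon>0$ it is #P-hard, under Turing reductions, on the instances with $n\le\theta^{3+\varepsilon}$. For any fixed pair of costs it is solvable in time $\exp(O((\log\log n)^3))$. The same three statements hold for computing the optimal expected cost.

**Keywords:** Dichotomous search, dynamic programming, computational complexity, quadratic congruences

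## 1. Introduction

A buried water pipe is blocked at one unknown place. An inspector who opens the pipe sees whether water arrives, and so learns on which side the blockage is. Every opening has a price, and so has every metre walked. For a long pipe, simple rules bring the expected bill close to its minimum. Suppose that the inspector insists on the minimum itself. How hard is it to tell him where to dig first?

We use the model of Hassin and Hotovely (1992). The object is equally likely to be in each of $n$ unit cells, the searcher starts at an end of the line, and queries are made at integer points. A query costs $c_Q$, and a unit of travel costs $c_T$. Hassin and Hotovely remark that the optimal policy appears to have no explicit form, and they turn to asymptotically optimal approximations. We ask whether an explicit form is actually impossible. A usable formula should at least be computable in time polynomial in the number of digits of the data. Dynamic programming does not meet this standard, since it runs through all the lengths up to $n$.

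Section 2 describes the increments of the optimal cost. Section 3 treats intervals that are short relative to the cost ratio. Section 4 shows that for slightly longer intervals the optimal policy encodes the number of solutions of a quadratic congruence. Section 5 treats fixed costs and intervals of any length. Two proofs are deferred to the Appendix.

Our main result concerns the ratio $\theta=c_T/c_Q$. For every $\varepsilon>0$, finding an optimal first query is #P-hard under Turing reductions, even when $n\le\theta^{3+\varepsilon}$. When $n\le9\theta^3$ it takes polynomial time. Thus, if P $\ne$ NP, the optimal policy has no formula that can be evaluated in polynomial time, and 3 is the exact exponent at which the difficulty begins. The hardness depends on the costs being part of the input. For fixed integer costs we give an exact algorithm with running time $\exp(O((\log\log n)^3))$, which grows more slowly than any positive power of $n$.

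These results concern exact optimality, and they do not affect the quality of the known approximations. Our hard instances have large $\theta$. We do not determine the complexity when $\theta$ varies in a bounded range, nor whether fixed costs admit an algorithm polynomial in $\log n$.

The literature on dichotomous search is surveyed by Hassin and Sarid (2018). Murakami (1976) studies the present model under the minimax criterion. The closest work on exact solutions is that of Hu and Wachs (1987), who characterize the optimal trees for the related problem of finding a record on a tape. Hornick et al. (1990) give algorithms and a matching lower bound for the average search time on a tape. Section 2 is in the spirit of Hu and Wachs and uses the convexity method of Fredman and Knuth (1974), and we claim no novelty for it. Hardness results are known for search in graphs (Emamjomeh-Zadeh, Kempe and Singhal, 2016), where the graph encodes the hard instance. Here only three integers are available, and we rely on the method by which Manders and Adleman (1978) encode a knapsack problem in a quadratic congruence. We know of no earlier hardness result for this model, and of no earlier exact algorithm with running time $n^{o(1)}$.

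The optimal expected cost satisfies $F(1)=0$ and $F(n)=\min_{1\le x\le n-1}F(n,x)$, where

$$F(n,x)=c_Q+c_Tx+\frac xnF(x)+\frac{n-x}{n}F(n-x).\tag{1.1}$$

A minimizing integer $x$ is called an *optimal step*.

**Definition 1.1.** An instance consists of positive integers $n\ge2$, $c_Q$, $c_T$, written in binary. The *step problem* is to output any one optimal step. The *cost problem* is to output $F(n)$.

**Definition 1.2.** A problem is *#P-hard* if every counting function in #P can be computed in polynomial time, given any subroutine that solves the problem.

Optimal steps depend only on $n$ and $\theta$, so we may also use rational costs and clear denominators. We will use the following theorem of Barvinok (1994): in fixed dimension, the integer points of a polytope given by rational inequalities can be counted in polynomial time.

## 2. Increments of the optimal cost

Let $U(n)=nF(n)-c_T\binom n2$. Put $v_0=c_Q+c_T$, and for $j\ge1$ put

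$$u_j=U(j+1)-U(j),\qquad v_j=u_j+(2j+1)c_T.$$

Since $\binom n2=\binom x2+\binom{n-x}2+x(n-x)$, equation (1.1) gives

$$\begin{aligned}nF(n,x)-c_T\binom n2&=c_Qn+c_Tx^2+U(x)+U(n-x)\\&=c_Qn+c_T+\sum_{j=1}^{x-1}v_j+\sum_{j=1}^{n-x-1}u_j.\end{aligned}\tag{2.1}$$

In particular, $u_1=v_0+c_Q$ and $v_1=2c_Q+4c_T$.

**Lemma 2.1.** *The sequence $u_1,u_2,\ldots$ is nondecreasing. It lists, with multiplicities, the numbers $v_i+kc_Q$ with $i\ge0$ and $k\ge1$.*

**Proof.** Suppose that $u_1\le\cdots\le u_m$, so that also $v_1<\cdots<v_m$. Let $w_1\le\cdots\le w_{2m}$ be these $2m$ numbers in sorted order. For $2\le n\le m+2$, the minimum over $x$ of the total of the two sums in (2.1) is $w_1+\cdots+w_{n-2}$. Hence $u_{j+1}=c_Q+w_j$ for $1\le j\le m$. As $w_1=u_1$, we get $u_1\le\cdots\le u_{m+1}$, and monotonicity follows by induction.

Consequently $u_{j+1}-c_Q$ is the $j$th smallest of all the terms $u_i,v_i$ with $i\ge1$. It is at least $u_{\lceil j/2\rceil}$, so $u_j\to\infty$. Therefore $u_2,u_3,\ldots$ lists all the numbers $u_i+c_Q$ and $v_i+c_Q$ with $i\ge1$.

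Let $\mu(t)$ be the multiplicity of $t$ in $u_1,u_2,\ldots$, and let $\nu(t)$ be its multiplicity in $v_0,v_1,\ldots$. Since $u_1=v_0+c_Q$, we have $\mu(t)=\mu(t-c_Q)+\nu(t-c_Q)$. Iterating gives $\mu(t)=\sum_{k\ge1}\nu(t-kc_Q)$. □

Let $N(t)$ be the number of indices $j\ge1$ with $u_j\le t$. Noting that $v_{i+1}-v_i\ge2c_T$ for all $i\ge0$, we obtain:

**Corollary 2.2.**

$$N(t)=\sum_{i\ge0:\ v_i\le t}\left\lfloor\frac{t-v_i}{c_Q}\right\rfloor,\qquad N(v_m)\ge\theta m(m+1)-m.$$

The next lemma connects these quantities with the policy.

**Lemma 2.3.** (i) *An optimal step for length $n$ can be found from $O(\log n)$ evaluations of $F$ at arguments below $n$.*

(ii) *Let $J\ge1$, and suppose that $v_J$ is not a term of the sequence $u$. If $n\le J+1+N(v_J)$, every optimal step is at most $J$. Otherwise every optimal step exceeds $J$.*

**Proof.** By (2.1), for $1\le x\le n-2$,

$$n[F(n,x+1)-F(n,x)]=v_x-u_{n-x-1}.$$

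The right-hand side increases with $x$, so (i) follows by bisection. Part (ii) is trivial for $n\le J+1$. For larger $n$, the difference at $x=J$ is positive if $n-J-1\le N(v_J)$, and negative otherwise. □

For example, let $c_Q=10$ and $c_T=11$. Then $v_0,v_1,v_2$ are $21,64,96$, and $u$ begins

$$31\mid41\mid51\mid61\mid71,74\mid81,84\mid91,94\mid101,104,106\mid\cdots$$

Thus $N(v_1)=4$ and $N(v_2)=10$. The optimal step is 1 for $n\le6$ and 2 for $7\le n\le13$. The bars divide $u$ into rows of slowly increasing length, a pattern that we exploit in Section 4.

## 3. Short intervals

Let $I=\lfloor3\theta\rfloor+2$.

**Lemma 3.1.** *For $1\le i\le I$, $v_i=(i+1)(c_Q+2c_T)$.*

**Proof.** The terms of $u$ generated by $v_1,v_2,\ldots$ are at least $v_1+c_Q=3c_Q+4c_T$. The terms $v_0+kc_Q$ with $k\le I$ do not exceed this number. Hence $u_i=v_0+ic_Q$ for $i\le I$, and the formula follows. □

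**Theorem 3.2.** *On the instances with $n\le9\theta^3$, the step problem and the cost problem are solvable in polynomial time.*

**Proof.** By Corollary 2.2 and Lemma 3.1,

$$N(v_I)\ge\sum_{i=1}^I\lfloor(I-i)(1+2\theta)\rfloor\ge\theta I(I-1)\ge9\theta^3.$$

So $u_j\le v_I$ for every $j\le9\theta^3$. For an integer $t\le v_I$, the terms of $u$ up to $t$ are the numbers

$$v_0+kc_Q\le t\quad(k\ge1),\qquad(i+1)(c_Q+2c_T)+kc_Q\le t\quad(i,k\ge1).$$

Thus $N(t)$ counts the integer points of a segment and a triangle. Adding a variable $z\ge1$ to the left-hand sides turns this count into

$$N^*(t)=\sum_{j:\ u_j\le t}(t-u_j).$$

By Barvinok's theorem, both counts take polynomial time. Bisection on $t$ then gives $u_j$ for any $j\le9\theta^3$, and

$$U(n)=(n-1)u_{n-1}-N^*(u_{n-1}).$$

This solves the cost problem, and Lemma 2.3(i) solves the step problem. □

**Remark 3.3.** For $n\le\theta^7$, both problems are solvable in polynomial time with a #P subroutine. Indeed, here $\theta>1$, and with $m=\lfloor9\theta^3\rfloor$ Corollary 2.2 gives $N(v_m)\ge\theta m^2\ge n$. Each $v_i$ with $i\le m$ is computable in polynomial time by the last proof. So for $t\le v_m$, $N(t)$ and $N^*(t)$ count pairs $(i,k)$ and triples $(i,k,z)$ that can be recognized in polynomial time. In this range, therefore, the lower bound of the next section is the exact complexity up to Turing reductions.

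## 4. Longer intervals

**Theorem 4.1.** *For every fixed $\varepsilon>0$, the step problem and the cost problem are #P-hard on the instances with $n\le\theta^{3+\varepsilon}$.*

We reduce from the following counting version of the problem of Manders and Adleman (1978). Its proof is in the Appendix.

**Theorem 4.2.** *Given an odd integer $M$, a power of two $L$ with $2\le L<M$, and an integer $\gamma$, it is #P-hard to compute*

$$K=\#\{S:\ 2\le S\le L,\ S^2\equiv\gamma\pmod M\}.$$

Fix such $M$, $L$ and $\gamma$. Let $A$ be the least integer satisfying $A\ge(60M^4)^{\lceil1/\varepsilon\rceil}$ and $A\equiv(M+1)/2\pmod M$. Set

$$B=2A+1,\qquad\delta=1+\frac1{10AL^2},\qquad c_Q=2M,\qquad c_T=Ac_Q+\delta.\tag{4.1}$$

These numbers have polynomial length. They satisfy $B\equiv2\pmod M$ and $A<\theta<A+1$. The excess of $\delta$ over 1 serves only to break ties.

Let *row $k$* consist of the terms of $u$ in $[kc_Q,(k+1)c_Q)$. Let $S_k$ be its length, and let $P_k$ be the number of terms that precede it. Put $\lambda_1=1$, and $\lambda_s=2s$ for $s\ge2$.

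**Lemma 4.3.** *The rows before row $A+2$ are empty. We have $S_k=1$ for $A+2\le k\le2B$, and $S_k=S$ for $SB<k\le(S+1)B$, $2\le S\le L$. In these ranges the $s$th entry of row $k$ is $kc_Q+\lambda_s\delta$. Moreover,*

$$P_{SB+1}=A+B\binom S2,\qquad2\le S\le L+1.\tag{4.2}$$

**Proof.** We have $v_0=(A+1)c_Q+\delta$. Since $L<I$, Lemma 3.1 gives $v_{s-1}=sBc_Q+2s\delta$ for $2\le s\le L+1$. Also,

$$0<\lambda_1\delta<\cdots<\lambda_L\delta<2L+2\le c_Q.$$

By Lemma 2.1, $v_0$ contributes $kc_Q+\lambda_1\delta$ to each row $k\ge A+2$. For $2\le s\le L$, $v_{s-1}$ contributes $kc_Q+\lambda_s\delta$ to each row $k>sB$. The $v_i$ with $i\ge L$ contribute only to rows beyond $(L+1)B$. Adding up the row lengths gives (4.2). □

If $u_j$ is the $s$th entry of row $k$, so that $j=P_k+s$, define

$$y_j=j+s=P_k+2s.$$

Let $J_0=P_{LB+1}$, and for an integer $\rho$ let

$$\Phi(\rho)=\sum_{j=1}^{J_0}\left\lfloor\frac{\rho-y_j}M\right\rfloor.$$

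We first show that two values of $\Phi$ determine $K$. We then show that the optimal policy reveals the values of $\Phi$.

**Lemma 4.4.** *Let $\rho=A+1+\gamma$, and let $Z[p,q]$ be the number of integers in $[p,q]$ that are congruent to $\rho$ modulo $M$. Then*

$$K=Z[2,J_0+1]+Z[3,J_0+L+1]-\Phi(\rho)+\Phi(\rho-2).$$

**Proof.** Consider the multiset $\mathcal Y$ consisting of $y_j$ and $y_j+1$ for $1\le j\le J_0$. The difference $\Phi(\rho)-\Phi(\rho-2)$ is the number of members of $\mathcal Y$ congruent to $\rho$.

Row $k$, where $A+2\le k\le LB$, contributes to $\mathcal Y$ the integers in $[P_k+2,P_k+2S_k+1]$. If $S_{k+1}=S_k$, this set is the disjoint union

$$[P_k+2,\,P_{k+1}+1]\ \cup\ [P_{k+1}+2,\,P_{k+2}+1].\tag{4.3}$$

Otherwise $k=SB$ with $2\le S\le L$, and $S_{k+1}=S_k+1=S$. The contribution is then (4.3) without its last point. By (4.2) and $B\equiv2$, the missing point is

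$$P_{SB+2}+1=A+B\binom S2+S+1\equiv A+1+S^2\pmod M.$$

Exactly $K$ of the missing points are therefore congruent to $\rho$. As $k$ varies, the first intervals in (4.3) partition the integers of $[2,J_0+1]$, and the second intervals partition those of $[3,J_0+L+1]$. The formula follows. □

**Lemma 4.5.** *For any integer $\rho$, $\Phi(\rho)$ can be computed in polynomial time with a subroutine for the step problem. The subroutine is called only with the costs* (4.1) *and with $n\le\theta^{3+\varepsilon}$.*

**Proof.** For $1\le m\le M$, the last index in row $LB+m$ is $J=J_0+mL$, and $y_J=J_0+(m+1)L$. Since $L$ is prime to $M$, we can find such an $m$ with $y_J\equiv\rho\pmod M$. Then

$$\Phi(\rho)=\Phi(y_J)+J_0(\rho-y_J)/M,$$

so it suffices to compute $\Phi(y_J)$. Note that $J\le A+B\binom{L+1}2\le3AL^2$.

(i) We express $N(v_J)$ in terms of $\Phi(y_J)$. If $u_j$, $j\le J$, is the $s$th entry of row $k$, then

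$$v_j=h_jc_Q+g_j\delta,\qquad\text{where}\quad h_j=k+(2j+1)A,\quad g_j=\lambda_s+2j+1.$$

The first equation holds also for $j=0$, with $h_0=A+1$ and $g_0=1$. Set $y_0=0$. Then $g_j\in\{2y_j,2y_j+1\}$ for all $j\le J$, and $g_J=2y_J+1=2J+2L+1$.

For $j<J$ we have $0<g_J-g_j<10AL^2$. Hence $(g_J-g_j)\delta$ lies strictly between the integers $g_J-g_j$ and $g_J-g_j+1$. In particular $v_J-v_j$ is not a multiple of $c_Q$, so by Lemma 2.1, $v_J$ is not a term of $u$. Furthermore,

$$\left\lfloor\frac{v_J-v_j}{c_Q}\right\rfloor=h_J-h_j+\left\lfloor\frac{g_J-g_j}{2M}\right\rfloor=h_J-h_j+\left\lfloor\frac{y_J-y_j}M\right\rfloor,$$

because $g_J-g_j$ equals $2(y_J-y_j)$ or $2(y_J-y_j)+1$. Corollary 2.2 now gives

$$N(v_J)=\Phi(y_J)+\left\lfloor\frac{y_J}M\right\rfloor+\sum_{j=0}^J(h_J-h_j)+\sum_{j=J_0+1}^J\left\lfloor\frac{y_J-y_j}M\right\rfloor.\tag{4.4}$$

(ii) The two sums in (4.4) are computable in polynomial time. For the first we need only the sum of the row numbers of $u_1,\ldots,u_J$. This is

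$$\sum_{k=A+2}^{2B}k+\sum_{S=2}^{L-1}S\sum_{k=SB+1}^{(S+1)B}k+L\sum_{k=LB+1}^{LB+m}k,$$

a fixed polynomial in $A$, $L$ and $m$. The second sum is the number of integer triples $(r,s,q)$ with

$$0\le r\le m-1,\qquad1\le s\le L,\qquad q\ge1,\qquad J_0+rL+2s+qM\le y_J,$$

and Barvinok's theorem applies.

(iii) It remains to find $N(v_J)$. We have

$$v_J/c_Q\le(L+1)B+1+(2J+1)(A+1)\le17A^2L^2,$$

so $N(v_J)\le Jv_J/c_Q\le51A^3L^4$. Hence

$$J+2+N(v_J)\le60A^3L^4\le A^{3+\varepsilon}<\theta^{3+\varepsilon}.$$

By Lemma 2.3(ii), the subroutine returns a step of at most $J$ exactly when $n\le J+1+N(v_J)$, whichever optimal step it selects. Bisection over $2\le n\le60A^3L^4$ therefore finds $N(v_J)$, and (4.4) gives $\Phi(y_J)$. □

**Proof of Theorem 4.1.** Lemmas 4.4 and 4.5 compute $K$ with a subroutine for the step problem. By Theorem 4.2 that problem is #P-hard in the stated range. By Lemma 2.3(i), so is the cost problem. □

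## 5. Fixed costs

**Theorem 5.1.** *Fix positive integers $c_Q$ and $c_T$. Then the step problem and the cost problem are solvable in time $\exp(O((\log\log n)^3))$. If $c_Q$ divides $c_T$, the time is $\exp(O((\log\log n)^2))$. The implied constants depend on the costs.*

In particular, no fixed pair of costs gives an NP-hard problem, unless every problem in NP has a quasi-polynomial algorithm.

By Lemma 2.1, a short initial part of $u$ determines a much longer one. Summing over runs in order to exploit such a property is a familiar device for self-describing sequences such as that of Golomb (1966). Here we apply it to depth $O(\log\log n)$. The main task is to control the periodicities caused by division by $c_Q$.

Divide the costs by their greatest common divisor, and write $a=c_Q$, $b=c_T$. With $\mu$ as in Section 2, encode $u$ by the infinite binary word

$$W=1\,0^{\mu(a+b+1)}\;1\,0^{\mu(a+b+2)}\cdots.$$

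Its $j$th zero is preceded by $u_j-a-b$ ones.

A *machine* has counters $C=(C_1,\ldots,C_a)$, initially $(0,\ldots,0,1)$, and two operations:

- A *tick* writes $10^{C_1}$ and replaces $C$ by $RC=(C_2,\ldots,C_a,C_1)$.
- A *mark* adds 1 to $C_a$.

On reading 1, the machine makes one tick. On reading 0, it makes $2b$ ticks followed by a mark.

**Lemma 5.2.** *Let $W'$ be a prefix of $W$ with $m$ zeros. On reading $1^bW'$, the machine writes a prefix of $W$ with at least $N(v_m)$ zeros.*

**Proof.** Attach a clock that starts at $v_0=a+b$ and advances by one at each tick. Regard the initial 1 in $C_a$ as a mark made at time $v_0$. The $j$th zero causes a mark at time

$$(a+b)+b+(u_j-a-b)+2bj=v_j.$$

At time $t$, the counter $C_r$ holds the number of marks made so far at times congruent to $t+r$ modulo $a$. So the tick from $t-1$ to $t$ writes a one, followed by a zero for each $v_i<t$ with $v_i\equiv t\pmod a$. By Lemma 2.1 this is $10^{\mu(t)}$. Finally, the clock reaches $v_m$. □

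By Corollary 2.2 there is a constant $m_0\ge2$ such that $N(v_m)\ge m^{3/2}$ for all $m\ge m_0$. Fix a prefix $W_0$ of $W$ with $m_0$ zeros. Let $k$ be the least positive integer with $m_0^{(3/2)^k}\ge n$, so that $k=O(\log\log n)$.

Place machines at levels $1,\ldots,k$, each passing its output to the next level. At level $k+1$ place a *register* $(X_1,X_2,X_3)$, initially zero. On reading 1 it adds 1 to $X_1$. On reading 0 it adds 1 to $X_2$ and adds $X_1$ to $X_3$.

Feed $1^b$ to levels $k,k-1,\ldots,1$, in this order, and then feed $W_0$ to level 1. We call this the *schedule*. By Lemma 5.2, the register reads a prefix of $W$ with at least $n$ zeros. When $X_2=n-1$, it holds

$$X_3=U(n)-(n-1)(a+b).\tag{5.1}$$

We must reach this moment without processing the letters one by one. Let $E_\ell$ and $Z_\ell$ be the maps on the states of levels $\ell,\ldots,k+1$ that result from feeding 1 and 0, respectively, to level $\ell$. Put

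$$D=2^{k+1},\qquad\Pi=a^{(k+2)^2}.$$

The following theorem is proved in the Appendix.

**Theorem 5.3.** *Let $y$ be a state with nonnegative integer entries. On each residue class of $m\ge0$ modulo $\Pi$, every entry of $Z_\ell^m(y)$ is a polynomial in $m$ of degree at most $D$.*

**Proof of Theorem 5.1.** By Lemma 2.3(i) it suffices to compute $U(n)$. Call a single 1, or a word $0^m$, a *run*. We first compute the effect of a run, by recursion on its level.

At level $k+1$ this is immediate. At level $\ell\le k$, a single letter makes the machine write at most $4b$ runs, which we evaluate at level $\ell+1$. For a run $0^m$, compute $Z_\ell^h(y)$ for all $h<\Pi(D+1)$, one letter at a time. Then obtain $Z_\ell^m(y)$ by interpolation, using Theorem 5.3. In all, one run requires at most $(4b\Pi(D+1))^{k+1}$ recursive calls.

Now regard the schedule as a list of $O(k)$ runs. Execute them until reaching the first one that would make $X_2\ge n$, and let $\ell$ be its level. By bisection, find and execute its longest initial part that leaves $X_2\le n-1$. If $\ell=k+1$, then $X_2=n-1$ and (5.1) gives $U(n)$. Otherwise, take as the new list the runs that the next letter makes machine $\ell$ write. There are at most $4b$ of them, and we repeat the procedure at level $\ell+1$.

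Apart from trials that are discarded, this procedure executes $O(k)$ runs. By Lemma A.1, each executed run and each level of recursion multiplies the bound on the bit length of the numbers by at most $2^{O(k)}$. All numbers thus have $2^{O(k^2)}$ bits, and the bisections need $2^{O(k^2)}$ trials. The total time is

$$\Pi^{k+1}\,2^{O(k^2)}=a^{O(k^3)}\,2^{O(k^2)}.$$

If $c_Q$ divides $c_T$, then $a=1$. □

## Appendix

**Proof of Theorem 4.2.** We follow the construction of Manders and Adleman (1978), using a power of 3 to keep the modulus odd.

Given positive integers $b_1,\ldots,b_r$ and $b$, it is #P-complete to count the sets of indices whose $b_i$ sum to $b$ (see Simon, 1977). Let $\kappa$ be this count. Put

$$w_0=1,\qquad w_i=3b_i\quad(1\le i\le r),\qquad\sigma=1+3\Big(2b-\sum b_i\Big).$$

Consider sign vectors $e\in\{-1,1\}^{r+1}$. The equation $\sum e_iw_i=\sigma$ forces $e_0=1$, as is seen modulo 3. It therefore has exactly $\kappa$ solutions.

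Let $T$ be the least power of 3 exceeding $|\sigma|+\sum w_i$. Let $p_0,\ldots,p_r$ be the first primes greater than 3, and let $q_i$ be the least power of $p_i$ exceeding $8(r+1)T$. Put $Q=\prod q_i$. Choose $t_i=f_iQ/q_i$ with

$$1\le f_i\le2T,\qquad t_i\equiv w_i\pmod T,\qquad p_i\nmid f_i.$$

This is possible because the first two conditions leave two candidates for $f_i$, which differ by $T$. Then $H=\sum t_i<Q/4$.

Let $L$ be the power of two between $Q/4$ and $Q/2$, and let $M=TQ$. Choose $\gamma$ with $\gamma\equiv H^2\pmod Q$ and $\gamma\equiv\sigma^2\pmod T$. All of this takes polynomial time.

Let $|x|\le L$. Modulo the odd prime power $q_i$ we have $H\equiv t_i$, and $t_i$ is invertible. So $x^2\equiv H^2\pmod Q$ holds exactly when $x\equiv\pm t_i\pmod{q_i}$ for each $i$. Equivalently, $x\equiv\sum e_it_i\pmod Q$ for a sign vector $e$, which is unique. As $L+H<Q$, this congruence is an equality. Conversely, every such signed sum lies in $[-L,L]$.

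For $x=\sum e_it_i$ we have $x\equiv\sum e_iw_i\pmod T$. Since $3\nmid\sigma$, the congruence $x^2\equiv\sigma^2\pmod T$ means that $\sum e_iw_i\equiv\pm\sigma\pmod T$. By the choice of $T$, this too is an equality.

Thus $x^2\equiv\gamma\pmod M$ has $2\kappa$ solutions in $[-L,L]$. None is zero, so $\kappa$ of them lie in $[1,L]$. Testing $x=1$ directly, we obtain $\kappa$ from $K$. □

We now return to the notation of Section 5. Divide the state into *blocks*: $y_1,\ldots,y_k$ are the counter vectors, $y_{k+1}=(X_1,X_2)$, and $y_{k+2}=X_3$. All entries range over the nonnegative integers. Let $\|y\|$ be the largest sum of the entries of a block.

**Lemma A.1.** *Let $Y\ge1$ and $\|y\|\le Y$. Feeding a word of length at most $Y$ to any level produces a state $y'$ with $\|y'\|\le(6bY)^D$.*

**Proof.** Let $Y_0=Y$ and $Y_{h+1}=6bY_h^2$, so that $6bY_h=(6bY)^{2^h}$. A machine that reads at most $Y_h$ letters keeps its counter sum at most $2Y_h$. It writes at most $2bY_h(2Y_h+1)\le Y_{h+1}$ letters. So the register reads at most $Y_k$ letters, and $\|y'\|\le3Y_k^2\le(6bY)^D$. □

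Let $d=a^{k+1}$.

**Lemma A.2.** *Let $f$ be a polynomial of degree at most $D$, in any number of variables, with integer values at the nonnegative integer points. If $e$ is a power of $a$, then $f$ modulo $e$ has period $ed$ in each variable.*

**Proof.** By Newton's formula, $f$ is an integer combination of products of binomial coefficients $\binom xh$ with $h\le D$. We have

$$\binom{x+ed}h-\binom xh=\sum_{i=1}^h\binom{ed}i\binom x{h-i},\qquad i\binom{ed}i=ed\binom{ed-1}{i-1}.$$

A prime factor of $a$ divides $i\le2^{k+1}$ at most $k+1$ times, and it divides $d$ at least $k+1$ times. Hence $e$ divides $\binom{ed}i$. □

For $h\ge1$ let $\pi_h=a(a^2d)^{h-1}$. Then

$$\pi_{h+h'}=ad\,\pi_h\pi_{h'},\qquad\pi_{k+2}=\Pi.\tag{A.1}$$

Consider a map $G$ of the blocks $y_r,\ldots,y_{k+2}$ to themselves, where $r\ge0$. We allow the first block to be a single auxiliary variable. On blocks that are not counter vectors let $R$ be the identity, so that $R^a$ is the identity on every block.

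An *$\ell$-class* is a set of states obtained by prescribing the entries of $y_i$ modulo $\pi_{\ell-i}$, for every $r\le i<\ell$. Call $G$ *regular at $\ell$* if on each $\ell$-class

$$G(y)_\ell=R^\rho y_\ell+\phi(y_r,\ldots,y_{\ell-1}),\tag{A.2}$$

where the integer $\rho$ and the vector of polynomials $\phi$ depend only on the class. Call $G$ *regular* if this holds for every $\ell$.

Call $G$ *tame* if $\|G(y)\|=O((1+\|y\|)^D)$. For a tame map, the polynomials in (A.2) necessarily have degree at most $D$.

**Lemma A.3.** *Let $G$ be tame and regular at $i$, and let $\ell>i$. Prescribe $y_i$ modulo $\pi_{\ell-i}$, and prescribe $y_j$ modulo $\pi_{\ell-j}/a$ for each $j<i$. Then $G(y)_i$ is a polynomial in $y_r,\ldots,y_i$, and it is constant modulo $\pi_{\ell-i}$.*

**Proof.** By (A.1), $\pi_{\ell-j}/a=\pi_{i-j}\cdot d\pi_{\ell-i}$. The prescribed states therefore lie in one $i$-class. Parametrize this class by $y_j=\bar y_j+\pi_{i-j}x_j$, where $\bar y_j$ is the vector of least residues. The entries of $x_j$ are then prescribed modulo $d\pi_{\ell-i}$. Apply Lemma A.2, with $e=\pi_{\ell-i}$, to the polynomials $\phi$ for block $i$. □

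**Lemma A.4.** (i) *If $G$ and $G'$ are regular and $G$ is tame, then $G'\circ G$ is regular.*

(ii) *Let $G$ be a regular map of $y_{r+1},\ldots,y_{k+2}$. Define $\hat G(m,y)=(m,G^m(y))$, with $m$ as block $r$. If $\hat G$ is tame, then it is regular.*

**Proof.** (i) By Lemma A.3, $G$ maps each $\ell$-class into a single $\ell$-class, and the blocks of $G(y)$ before $\ell$ are polynomials there. Now substitute into (A.2) for $G'$.

(ii) Clearly $\hat G$ is regular at $r$. Let $\ell>r$, and suppose that $\hat G$ is regular at every $i<\ell$. Prescribe $y_i$ modulo $\pi_{\ell-i}$ for $r<i<\ell$, and put $q=\pi_{\ell-r}/a$.

Let $h$ range over a residue class modulo $q$. By Lemma A.3, applied to $\hat G$, the blocks of $G^h(y)$ before $\ell$ are polynomials in $h,y_{r+1},\ldots,y_{\ell-1}$, and $G^h(y)$ stays in one $\ell$-class. Therefore

$$G^{h+1}(y)_\ell=R^{\rho_h}G^h(y)_\ell+\beta_h,$$

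where $\rho_h$ has period $q$, and $\beta_h$ is a polynomial in $h,y_{r+1},\ldots,y_{\ell-1}$ on each residue class of $h$ modulo $q$. With $\sigma_m=\rho_0+\cdots+\rho_{m-1}$, this gives

$$G^m(y)_\ell=R^{\sigma_m}y_\ell+\sum_{h=0}^{m-1}R^{\sigma_m-\sigma_{h+1}}\beta_h.$$

The sequence $\sigma_m$ modulo $a$ has period $aq=\pi_{\ell-r}$. Fix $m$ modulo $aq$, and split the sum according to $h$ modulo $aq$. Each part is a sum of a polynomial over an arithmetic progression, and so is a polynomial in $m,y_{r+1},\ldots,y_{\ell-1}$. Thus $\hat G$ is regular at $\ell$. □

**Proof of Theorem 5.3.** All the maps in this proof, including the partial compositions, are tame by Lemma A.1. We show by downward induction that $E_\ell$ and $Z_\ell$ are regular. For $\ell=k+1$ this is immediate from the definition of the register.

Let $\ell\le k$, and write the state as $(C,y')$ with $C=y_\ell$. The map $E_\ell$ applies, in turn,

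$$(C,y')\mapsto(C,E_{\ell+1}y'),\qquad(C,y')\mapsto(C,Z_{\ell+1}^{C_1}y'),\qquad(C,y')\mapsto(RC,y').$$

The first map is regular by the induction hypothesis, the second by that hypothesis and Lemma A.4(ii), and the third by definition. By Lemma A.4(i), $E_\ell$ is regular. So is $Z_\ell$, which is $E_\ell^{2b}$ followed by the addition of a constant vector to $C$.

By Lemma A.4(ii), $\hat Z_\ell$ is regular, with $m$ as block $\ell-1$. Every modulus imposed on $m$ divides $\pi_{k+2}=\Pi$, and tameness bounds the degrees by $D$. □
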